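# Cap Without Overshoot: Competitive Online Allocation That Never Emits More Than the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Cap-and-penalize regularizers are meant to hold emissions at an efficient level, yet online mechanisms for them have been judged by welfare alone. This paper asks whether a competitive mechanism can be *overshoot-free*, meaning that it never emits more than the offline optimum. We assume a positive soft cap, no per-step resource constraints, and concave valuations whose marginal value per unit of emission lies in a known range $[L,U]$. Our contributions are threefold: (1) for every convex penalty with optimal competitive ratio $\alpha^*$, a non-strategic algorithm is overshoot-free with ratio $\alpha^*+1$, and the additive 1 cannot be lowered in general; (2) when $U$ and the hard cap are infinite, we find the exact trade-off between welfare and overshoot, both for algorithms and for deterministic truthful mechanisms; (3) for a fixed power penalty, with hard cap $\kappa$ times the soft cap and values up to the marginal penalty at the hard cap, the optimal overshoot-free ratio is $\Theta(1)$ for algorithms, $\Theta(\log\kappa/\log\log\kappa)$ for randomized truthful mechanisms, and $\Theta(\kappa)$ for deterministic truthful mechanisms. Strategic behavior costs nothing when only welfare counts, but it has an unbounded cost once emissions count too.

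## 1 Introduction

In online allocation with production costs, a supplier serves agents one at a time and pays a convex cost on the total allocation [Blum *et al.*, 2011; Huang and Kim, 2015; Tan *et al.*, 2020]. Motivated by carbon pricing, [Alaviyar *et al.*, 2025] introduced the Cap-and-Penalize (CNP) regularizer. Emissions are free up to a soft cap, penalized above it, and forbidden beyond a hard cap. Their main conclusion is that, without per-step resource constraints, posted prices attain the best competitive ratio of any online algorithm.

A regulator chooses the caps and the penalty in order to induce a quantity, namely the emission $y^*$ of the welfare-maximizing allocation. A competitive ratio says little about this quantity. An optimal posted price can emit twice as much as the offline optimum, and can incur the penalty on instances where the optimum stays within the soft cap. This motivates our question:

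> *How much welfare must an online mechanism give up if it may never emit more than the offline optimum?*

The mechanism knows the caps in advance, but it does not know $y^*$. The answer turns out to depend sharply on whether agents are strategic.

| Mechanisms | Emissions | Any convex penalty | Power penalty |
|---|---|---|---|
| Truthful (prior work) | Hard cap only | $\alpha^*$ | $\Theta(1)$ |
| Non-strategic (**this paper**) | $y\le y^*$ | At most $\alpha^*+1$ | $\Theta(1)$ |
| Randomized truthful (**this paper**) | $y\le y^*$ | $O(\alpha^*\ln^{2/3}\Gamma+\ln\Gamma/\ln\ln\Gamma)$ | $\Theta(\log\kappa/\log\log\kappa)$ |
| Deterministic truthful (**this paper**) | $y\le y^*$ | Bounds in Theorem 3 | $\Theta(\kappa)$ |

Table 1: Optimal competitive ratios for finite $U$ and $C_{\rm hard}$, under the assumptions of Section 2.4. Here $\kappa=C_{\rm hard}/C_{\rm soft}$ and $\Gamma=\kappa U/L$. The last column is the setting of Corollary 2.

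### 1.1 Main Results, Techniques, and Insights

We obtain the following results in the model of Section 2.

- We give an overshoot-free algorithm with ratio $\alpha^*+1$. It posts prices but serves each agent only a fraction of its demand. When $U=C_{\rm hard}=\infty$, we identify a function $\rho$ such that the least overshoot factor at ratio $\alpha$ is exactly $\rho(\alpha)+1/\alpha$ for algorithms and $\rho(\alpha)+1$ for deterministic truthful mechanisms.
- We bound the ratio of truthful overshoot-free mechanisms when $U$ and $C_{\rm hard}$ are finite. The bounds match up to constant factors for power penalties. The upper bound for randomized mechanisms is universally truthful, while the lower bound assumes only truthfulness in expectation.

The gap has a simple source. Earlier sales cannot be undone when a more valuable agent arrives, so avoiding overshoot requires giving that agent less than it wants. Such an agent would then exaggerate its demand. A truthful mechanism must therefore serve some valuable agents in full, and it can afford this only if it has sold almost nothing so far.

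### 1.2 Related Work

We group earlier work by the role that incentives play in it.

**Online allocation with convex costs.** Optimal posted prices are characterized through differential equations in [Huang and Kim, 2015; Tan *et al.*, 2020; Alaviyar *et al.*, 2025]. Recently, [Sang *et al.*, 2026] described the whole family of optimal pricing rules, including its extremal members, for costs of bounded elasticity. Our utilization functions, rising-price instances and primal-dual analysis are adapted from this line of work. Allocating no more than a target ratio requires is also the principle of CR-Pursuit [Lin *et al.*, 2019]. To our knowledge, none of these papers constrains the quantity produced relative to the offline optimum.

**Incentives and emissions.** Truthfulness is known to be costly when *supply* arrives online [Babaioff *et al.*, 2010; Devanur *et al.*, 2018]. In our model only agents arrive online. For one-shot carbon auctions, [Goldner *et al.*, 2020] take the better of a safe-price auction and a sale to a single firm, and our randomized mechanism has a similar two-branch form. It also uses VCG prices [Nisan *et al.*, 2007] and random sampling with alteration [Bansal *et al.*, 2012]. Our key lower-bound lemma is an application of cyclic monotonicity [Rochet, 1987].

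## 2 Problem Statement

### 2.1 The Model

**Agents and Valuations.** Agents $n=1,\dots,N$ arrive in sequence, and each irrevocably receives a schedule $\mathbf x_n\in\mathcal X_n$. The schedule has value $v_n(\mathbf x_n)$ and emits $z_n=\sum_t w_tx_n^t$. Without per-step constraints, agents interact only through emissions. We therefore describe agent $n$ by $g_n:[0,Z_n]\to\mathbb R_+$, where $g_n(z)$ is its best value among schedules that emit $z$.

**Regularized Supply.** Welfare is $\sum_n g_n(z_n)-R(y)$, where $y=\sum_n z_n$ and
$$R(y)=\begin{cases}0& y\le C_{\rm soft},\\ f(y-C_{\rm soft})& C_{\rm soft}<y\le C_{\rm hard},\\ \infty& y>C_{\rm hard}.\end{cases}$$

**Supply and Demand Curves.** For a price $p>0$, let
$$S(p)=\sup\{y\le C_{\rm hard}:R'(y^-)\le p\},\qquad H(p)=\sup_y\,(py-R(y))=\int_0^pS .$$
The supply curve $S$ is nondecreasing and right-continuous. Let $m_n(p)$ be the largest maximizer of $g_n(z)-pz$, and let $M=\sum_n m_n$. The optimal welfare is the area between the demand and supply curves, and the largest emission $y^*$ of an optimal allocation is where they cross:
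$$\mathrm{OPT}=\int_0^\infty\min\{M(p),S(p)\}\,dp,\qquad y^*=\max_p\min\{M(p),S(p)\}.\tag{1}$$
Both are nondecreasing as agents arrive. We write $\mathrm{OPT}_n$, $y_n^*$ and $M_n$ for the quantities defined by the first $n$ agents.

### 2.2 Illustrating Example

Let $C_{\rm soft}=1$, and tax further emissions at rate $\sigma>L$, with no hard cap. Suppose values first climb slowly from $L$ toward $\sigma$. An optimal posted price sells essentially the whole free unit during this climb. Now an agent arrives who wants one unit at a value above $\sigma$. The optimum serves only this agent, emits one unit, and pays no tax. The posted price emits essentially two units.

### 2.3 Competitive Ratios and Overshoot

An online algorithm is *$\alpha$-competitive* if $\mathbb E[\mathrm{ALG}]\ge\mathrm{OPT}/\alpha$ on every instance. We write $\alpha^*$ for the infimum of the achievable ratios and assume that it is finite.

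**Definition 1** (OVERSHOOT). *An algorithm has overshoot $\gamma$ if $y\le\gamma y^*$ on every instance and for every outcome of its coins. It is overshoot-free if it has overshoot 1.*

A mechanism also charges payments, and utilities are quasilinear. It is *truthful in expectation* if no agent can raise its expected utility by misreporting $g_n$. It is *universally truthful* if this holds for every outcome of the coins. Our truthful mechanisms give each agent its best option from a menu fixed before it reports, and buying nothing is always allowed. Our lower bounds hold even if $Z_n$ is public.

### 2.4 Assumptions

**Assumption 1** (VALUATIONS). *Each $g_n$ is concave on a finite interval, with $g_n(0)=0$ and finite slopes in $[L,U]$, where $0<L<U\le\infty$ are known.*

Unlike [Alaviyar *et al.*, 2025], we allow kinks, and our lower bounds for truthful mechanisms use them. That paper bounds $(\partial v_n/\partial x_n^t)/w_t$ instead of $g_n'$. Their bound implies ours if $w_t$ is constant within each agent's window, or if total-demand limits do not bind.

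In other cases an extra condition is needed for any price that starts at $L$. Take $\mathbf w=(\epsilon,1)$, $C_{\rm soft}=1$, and an agent with unit demand and valuation $U\epsilon x^1+Lx^2$. It picks the first slot and yields $U\epsilon$, against an optimum of $L$.

**Assumption 2** (PENALTY). *The function $f$ is convex, nondecreasing and continuous, with $f(0)=0$. Moreover $0<C_{\rm soft}\le C_{\rm hard}\le\infty$ and $S(L)<\infty$.*

We call the setting *bounded* if $U$ and $C_{\rm hard}$ are both finite, and *unbounded* if both are infinite.

## 3 Optimal Trade-offs Between Welfare and Overshoot

All proofs appear in the appendices.

### 3.1 RPM-$(\Phi,\theta)$: How It Works

Algorithm 1 is a rationed posted-price method. It shrinks each agent by a factor $\theta\in(0,1]$ and lets the shrunken agent buy at the marginal price $\Phi$. For $\theta=1$ it is the truthful mechanism PPM-$\Phi$ of [Alaviyar *et al.*, 2025].

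---
**Algorithm 1** RPM-$(\Phi,\theta)$

1. **Initialize** $y=0$.
2. **While** a new agent $n$ arrives:
3. &emsp;Allocate the largest $z_n\in[0,\theta Z_n]$ that maximizes $\ \theta g_n(z/\theta)-\int_y^{y+z}\Phi(s)\,ds$.
4. &emsp;If $\theta=1$, charge $\int_y^{y+z_n}\Phi(s)\,ds$.
5. &emsp;Update $y\leftarrow y+z_n$.
---

### 3.2 Optimal Design of $\Phi$ and $\theta$

Let $P$ be the set of real $p\in[L,U]$ with $S(p)<\infty$. A nondecreasing, right-continuous function $u:P\to\mathbb R_+$ is *$\alpha$-feasible* if $u\le S$ and
$$p\,u(p)-\int_L^p u-R(u(p))\ \ge\ \frac{H(p)}{\alpha}\qquad\forall p\in P.\tag{2}$$
We set $u=\infty$ on the rest of $[L,U]$. The pricing function of $u$ is $\Phi(s)=\min\{p:u(p)\ge s\}$, with $\min\emptyset=\infty$.

**Lemma 1.** *For every $\alpha\ge\alpha^*$ there is a pointwise least $\alpha$-feasible function $u_\alpha$. Its load $\rho(\alpha)=\sup_{p\in P}u_\alpha(p)/S(p)$ satisfies*
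$$\frac{H(L)}{\alpha LS(L)}\le\rho(\alpha)\le\frac{\alpha^*}{\alpha}.$$

**Theorem 1** (RATIONED PRICES). *Let $u$ be $\alpha$-feasible with $u\le\rho S$, let $\Phi$ be its pricing function, and let $\theta\in[1/\alpha,1]$. Then RPM-$(\Phi,\theta)$ is $\alpha$-competitive and has overshoot $\rho+\theta$.*

The two terms of the overshoot have different origins.

- **About the term $\rho$.** Units sold below the final market-clearing price may be displaced in the optimum. They total at most $\rho y^*$.
- **About the term $\theta$.** The remaining units go to demand that the optimum also serves. Only a $1/\alpha$ share of that demand's surplus is needed, so rationing costs nothing in the ratio.

**Corollary 1** (OVERSHOOT-FREE ALGORITHM). *There is a deterministic overshoot-free algorithm with ratio $\alpha^*+1$. No smaller additive constant works for all regularizers, even for randomized algorithms in the bounded setting.*

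**Theorem 2** (EXACT TRADE-OFFS). *In the unbounded setting, let $\alpha\ge\alpha^*$.*

*(i) An $\alpha$-competitive algorithm with overshoot $\gamma$ exists if and only if $\gamma\ge\rho(\alpha)+1/\alpha$.*

*(ii) An $\alpha$-competitive deterministic truthful mechanism with overshoot $\gamma$ exists if and only if $\gamma\ge\rho(\alpha)+1$.*

*The necessity in (i) holds even if emissions are bounded only in expectation.*

**Remark 1** (CONNECTION TO EXISTING RESULTS). *With $\theta=1$ and $u=u_{\alpha^*}$, Theorem 1 recovers the optimality of posted prices and adds the guarantee $y\le2y^*$. In the unbounded setting, posted prices remain optimal among deterministic truthful mechanisms at every level of overshoot. However, by Lemma 1, overshoot $1+\epsilon$ then costs a ratio of $\Theta(1/\epsilon)$ as $\epsilon\to0$, for each fixed regularizer.*

### 3.3 Case Study: Linear Tax ($f(y)=\sigma y$)

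**Proposition 1** (LINEAR). *In the unbounded setting with $\sigma>L$, we have $\alpha^*=A:=1+\ln(\sigma/L)$ and $\rho(\alpha)=A/\alpha$. The optimal ratio at overshoot $\gamma$ is therefore:*

- ***(Algorithms)*** $\max\{A,\ (A+1)/\gamma\}$ *for $\gamma>0$.*
- ***(Deterministic truthful)*** $\max\{A,\ A/(\gamma-1)\}$ *for $\gamma>1$, and infinite otherwise.*

Thus the factor 2 in Section 2.2 is unavoidable for every deterministic truthful mechanism with the optimal ratio.

## 4 Extensions to Truthful Overshoot-Free Mechanisms

We now require both truthfulness and $y\le y^*$. The setting is bounded throughout this section.

### 4.1 Core Idea: Some Agent Must Be Served in Full

Consider the valuations
$$g_{q,m}(z)=Lz+(q-L)\min\{z,m\},\qquad z\in[0,C_{\rm hard}].$$
Such an agent has an urgent demand of $m$ units, each worth $q$.

**Lemma 2.** *Fix a mechanism that is truthful in expectation, and fix the earlier reports. Let $z_{q,m}$ be the random allocation of the next agent if it reports $g_{q,m}$. Let $L\le q<q'\le U$, $0<c<m\le C_{\rm hard}$, $h>0$, and $\mu=\mathbb E\min\{z_{q,m},m\}$. Then some $m'\in(c,m]$ satisfies*
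$$\Pr[z_{q',m'}>m'-h]\ \ge\ \frac{q'-q}{q'-L}\cdot\frac{\mu-c}{m-c}.$$

In words, a mechanism that serves a share of a large demand must, with comparable probability, serve some large demand almost entirely.

**Theorem 3** (DETERMINISTIC). *The optimal ratio $\alpha$ of a deterministic truthful overshoot-free mechanism satisfies*
$$\frac{H(U)}{US(L)-R(S(L))}\ \le\ \alpha\ \le\ \frac1{C_{\rm soft}}\left(\frac{H(L)}{L}+\int_L^U\frac{S(p)}p\,dp\right).$$

For a linear tax with $L<\sigma<U$, the lower bound equals $1+(1-\sigma/U)(\kappa-1)$.

### 4.2 Design of a Randomized Mechanism

Fix a parameter $K\ge4$. Let $Y_n=\max\{C_{\rm soft},y_n^*\}$ and $\delta_n=\mathrm{OPT}_n-\mathrm{OPT}_{n-1}$, with $y^*_0=\mathrm{OPT}_0=0$. Call agent $n$ *large* if $Y_n>KY_{n-1}$, and *regular* otherwise. The mechanism runs one of two branches, chosen at random at the start.

**Thinning branch.** Simulate RPM-$(\Phi,1)$ with the pricing function of $u_{\alpha^*}$, limiting agent $n$ to $Y_{n-1}/2$ units. Let $\zeta_n$ be its simulated purchase. Mark each agent independently with probability $1/8$. Offer agent $n$ its simulated menu if it is marked and the simulated purchases of earlier marked agents total at most $Y_{n-1}/2$. Otherwise offer nothing.

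**Ticket branch.** Maintain a fee, starting from $F_1=LC_{\rm soft}/4$. Call agent $n$ *eligible* if $\delta_n\ge F_n$, and update
$$F_{n+1}=\begin{cases}KF_n&\text{if $n$ is regular and eligible},\\ F_n/2&\text{if $n$ is large and not eligible},\\ F_n&\text{otherwise}.\end{cases}$$
Draw $J$ uniformly from $\{1,\dots,B\}$, where $B=\lfloor2+3\log_K\Gamma\rfloor$. If exactly $J-1$ earlier agents were eligible, offer agent $n$ any quantity $z$ at price $F_n+\Pi_n(z)$, with ties resolved in favor of buying. Here $\Pi_n$ is the VCG price
$$\Pi_n(z)=\mathrm{OPT}_{n-1}-\max_{z_1,\dots,z_{n-1}}\Big\{\sum_{i<n}g_i(z_i)-R\Big(z+\sum_{i<n}z_i\Big)\Big\}.$$

Thinning handles regular agents, and the single ticket handles large ones. Raising the fee keeps the eligible agents few. Halving it limits the total loss from large agents who decline.

**Theorem 4** (RANDOMIZED). *Choose the two branches with probabilities proportional to $128K^2\alpha^*$ and $2B$. The resulting mechanism is universally truthful and overshoot-free, and its ratio is at most*
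$$128K^2\alpha^*+4+6\log_K\Gamma .$$
*For $K=\max\{4,\ln^{1/3}\Gamma\}$ and large $\Gamma$, this is $O(\alpha^*\ln^{2/3}\Gamma+\ln\Gamma/\ln\ln\Gamma)$.*

**Theorem 5** (LOWER BOUND). *Fix $\eta\in(0,1]$, and suppose $H(p)\ge\eta pS(p)$ for all $p\in(0,U]$. Every overshoot-free mechanism that is truthful in expectation has ratio $\Omega_\eta(\ln s/\ln\ln s)$, where $s=S(U)/S(L)$.*

### 4.3 Case Study: Power Penalty ($f(y)=y^k/k$)

**Corollary 2** (POWER PENALTIES). *Fix $k>1$. Let $L=C_{\rm soft}=1$, $C_{\rm hard}=\kappa$ and $U=f'(\kappa-1)$. As $\kappa\to\infty$, we have $\alpha^*=\Theta(1)$, and the optimal overshoot-free ratio is:*

- $\Theta(1)$ *for algorithms;*
- $\Theta(\log\kappa/\log\log\kappa)$ *for randomized truthful mechanisms, under either notion of truthfulness;*
- $\Theta(\kappa)$ *for deterministic truthful mechanisms.*

**Remark 2** (EXPECTED EMISSIONS). *The randomized lower bound needs the guarantee to hold in every realization. If $\mathbb E[y]\le y^*$ suffices, a universally truthful mechanism achieves ratio $4\alpha^*$ for every regularizer (Appendix B).*

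## 5 Conclusion and Future Work

We asked whether online CNP mechanisms can respect the efficient level of emissions. Without per-step constraints, non-strategic algorithms can do so at an additive cost of one. Truthful mechanisms cannot in general, and for power penalties we determined their loss up to constant factors.

Three questions remain open. Our exact trade-offs cover only the unbounded setting, and we do not know the randomized truthful trade-off for overshoot $1+\epsilon$. Our bounds for truthful overshoot-free mechanisms need not match for every regularizer. Finally, we have not treated per-step resource constraints, under which congestion may push agents into dirtier slots.

## References

[Alaviyar *et al.*, 2025] S. Alaviyar, F. Zargari, J. Tyler, Y. R. Li, and X. Tan. Cap-and-penalize: Competitive mechanisms for multi-phase regularized online allocation. *IJCAI*, 2025.

[Babaioff *et al.*, 2010] M. Babaioff, L. Blumrosen, and A. Roth. Auctions with online supply. *EC*, 2010.

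[Bansal *et al.*, 2012] N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan. Solving packing integer programs via randomized rounding with alterations. *Theory of Computing*, 2012.

[Blum *et al.*, 2011] A. Blum, A. Gupta, Y. Mansour, and A. Sharma. Welfare and profit maximization with production costs. *FOCS*, 2011.

[Devanur *et al.*, 2018] N. Devanur, B. Sivan, and V. Syrgkanis. Truthful multi-parameter auctions with online supply: An impossible combination. *SODA*, 2018.

[Goldner *et al.*, 2020] K. Goldner, N. Immorlica, and B. Lucier. Reducing inefficiency in carbon auctions with imperfect competition. *ITCS*, 2020.

[Huang and Kim, 2015] Z. Huang and A. Kim. Welfare maximization with production costs: A primal dual approach. *SODA*, 2015.

[Lin *et al.*, 2019] Q. Lin, H. Yi, J. Pang, M. Chen, A. Wierman, M. Honig, and Y. Xiao. Competitive online optimization under inventory constraints. *SIGMETRICS*, 2019.

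[Nisan *et al.*, 2007] N. Nisan, T. Roughgarden, É. Tardos, and V. Vazirani. *Algorithmic Game Theory*. Cambridge University Press, 2007.

[Rochet, 1987] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 1987.

[Sang *et al.*, 2026] H. Sang, B. Sun, and X. Tan. Beyond a single optimal design: A dynamical systems characterization of online allocation with convex costs. arXiv:2609.22651, 2026.

[Tan *et al.*, 2020] X. Tan, B. Sun, A. Leon-Garcia, Y. Wu, and D. H. K. Tsang. Mechanism design for online resource allocation: A unified approach. *SIGMETRICS*, 2020.

## A Proofs for Section 3

A *staircase* with step $h$ and top $p_j\in P$ consists of agents $i=0,\dots,j$ with linear values $p_i=L+ih$ and demands $Z_i=S(p_i)$. Its optimal welfare is $H(p_j)$.

**Lemma 3.** *Let $b:P\to[0,\infty]$ be nondecreasing and right-continuous. Suppose an $\alpha$-competitive algorithm emits at most $b(p)$ in expectation on every staircase with top $p$. Then some $\alpha$-feasible function satisfies $u\le b$.*

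*Proof.* Let $u^h(p)$ be the expected emission after all agents with $p_i\le p$. The expected value collected from them is $pu^h(p)-\int_L^pu^h$. By competitiveness and Jensen's inequality,
$$pu^h(p)-\int_L^pu^h-R(u^h(p))\ge\frac{H(p)-hS(p)}\alpha .$$
Replacing $u^h$ by $\min\{u^h,S\}$ preserves this inequality, because $S(p)$ maximizes $py-R(y)$ and the integral can only decrease. By Helly's selection theorem, these monotone functions converge pointwise along some sequence $h\to0$. The limit satisfies (2) and is at most $\min\{b,S\}$. Its right-continuous version does too, since $b$ and $S$ are right-continuous. ∎

**Proof of Lemma 1.** Run the preceding argument with $b=\infty$, using an $(\alpha^*+h)$-competitive algorithm for step $h$. This gives an $\alpha^*$-feasible $u$. For $t=\alpha^*/\alpha\le1$ we have $R(ty)\le tR(y)$, so $tu$ is $\alpha$-feasible, and $tu\le tS$.

Let $u_\alpha$ be the pointwise infimum of all $\alpha$-feasible functions. It is nondecreasing and right-continuous. Every $\alpha$-feasible $u'$ satisfies
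$$pu'(p)-R(u'(p))\ge\int_L^pu_\alpha+H(p)/\alpha .$$
Letting $u'(p)\downarrow u_\alpha(p)$ shows that $u_\alpha$ is feasible. Finally, (2) at $p=L$ gives $Lu_\alpha(L)\ge H(L)/\alpha$. ∎

**Proof of Theorem 1.** *Welfare.* Let $s_n\ge0$ be the maximum in line 3, and let $W(y)=\int_0^y\Phi-R(y)$. Concavity gives $g_n(z)\ge\tilde g_n(z):=\theta g_n(z/\theta)$. Hence, for the final emission $y$,
$$\mathrm{ALG}\ge\sum_n s_n+W(y).$$
Wherever $\Phi(s)$ is finite, $s\le u(\Phi(s))\le S(\Phi(s))$, so $\Phi(s)\ge R'(s^-)$. Thus the hard cap is respected and $W$ is nondecreasing. Also, $W(u(p))$ equals the left side of (2).

Suppose first that $y\ge u(L)$, and let $\phi=\sup\{p\in P:u(p)\le y\}$. Then $W(y)\ge H(\phi)/\alpha$, and in particular $\phi$ is finite.

We claim that every unit was sold at a price of at most $\phi$, and that $\tilde g_n$ has slope at most $\phi$ to the right of $z_n$. This is clear if $\phi=U$. Otherwise $u(p)>y$ for all $p\in(\phi,U]$, so $\Phi(y^+)\le\phi$, and the claim follows from the optimality of $z_n$.

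Consequently $\tilde g_n(z)-\phi z$ has a maximizer in $[0,z_n]$, and $s_n\ge\theta\max_z(g_n(z)-\phi z)$. Therefore
$$\mathrm{OPT}\le\sum_n\max_z\,(g_n(z)-\phi z)+H(\phi)\le\frac1\theta\sum_ns_n+\alpha W(y)\le\alpha\,\mathrm{ALG}.$$

Suppose next that $y<u(L)$. The price is $L$ throughout, so $z_n=\theta Z_n$ for all $n$, and $y\ge\theta y^*$. The function $\ell(x)=Lx-R(x)$ is concave, vanishes at 0, and is nondecreasing on $[0,S(L)]$. Hence $W(y)=\ell(y)\ge\ell(\theta y^*)\ge\theta\ell(y^*)$, and
$$\mathrm{ALG}\ge\theta\Big[\sum_n(g_n(Z_n)-LZ_n)+\ell(y^*)\Big]\ge\theta\,\mathrm{OPT}.$$

*Emissions.* Take any $c>y^*$ and put $p=\Phi(\rho c)$. If $p=\infty$, then $y\le\rho c$. Otherwise $\rho S(p)\ge u(p)\ge\rho c$, so $S(p)>y^*$, and (1) forces $M(p)\le y^*$. An agent whose purchase ends beyond $\rho c$ faces a price of at least $p$ on its last unit, so it buys at most $\theta m_n(p)$. Thus
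$$y\le\rho c+\theta M(p)\le\rho c+\theta y^*.\tag{3}$$
Now let $c\downarrow y^*$. ∎

**Proof of Theorem 2.** Sufficiency follows from Theorem 1 with $u=u_\alpha$, taking $\theta=1/\alpha$ for (i) and $\theta=1$ for (ii).

For necessity, present a staircase with top $p$ and put $c=S(p)$. If one more agent follows and receives $z$ at slopes of at most $q$, then $\mathrm{ALG}\le H(p)+qz$. If that agent demands at most $c$ units at prices above $p$, then $y^*\le c$ by (1).

(i) Let the extra agent have linear value $q\ge p$ and demand $c$. Then $\mathrm{OPT}\ge H(p)+(q-p)c$. Since $H(p)\le pc$, competitiveness gives $\mathbb Ez\ge c/\alpha-pc/q$. Letting $q\to U$, the expected emission on the staircase is at most $(\gamma-1/\alpha+p/U)c$. By Lemma 3,
$$u_\alpha(p)\le(\gamma-1/\alpha+p/U)\,S(p)\qquad\forall p\in P.\tag{4}$$
This holds in every setting. For $U=\infty$ it gives $\gamma\ge\rho(\alpha)+1/\alpha$.

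(ii) Let the extra agent have $Z=2\alpha c$. If it reports $g(x)=qx$, then $\mathrm{OPT}\ge qZ-R(Z)$. Its allocation therefore satisfies $z\ge c$ once $q$ is large, and we fix such a $q$.

Let $z'$ be its allocation if it reports $\hat g(x)=Lx+(q'-L)\min\{x,c\}$. Adding the two incentive constraints gives $(\hat g-g)(z')\ge(\hat g-g)(z)$. Hence
$$z'\ge c-\frac{(q-L)Z}{q'-L}.$$
Under the report $\hat g$ we have $y^*\le c$. Letting $q'\to\infty$, the emission on the staircase is at most $(\gamma-1)c$. Lemma 3 now gives $\rho(\alpha)\le\gamma-1$. ∎

**Proof of Proposition 1.** For $p<\sigma$ we have $S(p)=C_{\rm soft}$ and $H(p)=pC_{\rm soft}$. With $G(p)=\int_L^pu$, inequality (2) reads $u\ge G/p+C_{\rm soft}/\alpha$. Hence $(G/p)'\ge C_{\rm soft}/(\alpha p)$ almost everywhere. Integrating and substituting back gives
$$u(p)\ge C_{\rm soft}\,\frac{1+\ln(p/L)}\alpha\qquad(L\le p<\sigma).\tag{5}$$
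The right side satisfies (2) with equality. It is at most $S$ on $P=[L,\sigma)$ exactly when $\alpha\ge A$. The claims follow from Lemma 1 and Theorems 1 and 2. ∎

**Proof of Corollary 1.** For $\alpha=\alpha^*+1$, Lemma 1 gives $\rho(\alpha)+1/\alpha\le1$, so Theorem 1 applies.

For tightness, take $L=C_{\rm soft}=1$, $C_{\rm hard}=2$, a linear tax $\sigma=e^a$, and $U=a^2\sigma$, with $a$ large. Let $\alpha_0=1+a+1/a$ and define
$$u(p)=\frac{1+\ln p}{\alpha_0}\quad(p<\sigma),\qquad u(p)=1+\frac2{\alpha_0}\ln\max\Big\{1,\frac{2a(p-\sigma)}\sigma\Big\}\quad(p\ge\sigma).$$
For $p<\sigma$, (2) holds with equality. For $p\ge\sigma$, its left side is
$$\frac{\sigma+\max\{\sigma/a,\,2(p-\sigma)\}}{\alpha_0}\ge\frac{H(p)}{\alpha_0}.$$
Also $u(U)\le1+2\ln(2a^3)/\alpha_0\le2$, so $u\le S$. Thus $\alpha^*\le1+a+1/a$.

On the other hand, combine (4) at $\gamma=1$ with (5), and let $p\uparrow\sigma$. Any overshoot-free ratio $\alpha$ must satisfy $(2+a)/\alpha\le1+a^{-2}$. Hence $\alpha\ge\alpha^*+1-O(1/a)$. ∎

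## B Proofs for Section 4

**Proof of Lemma 2.** Let $V(q,m)$ be the expected utility of a truthful agent with valuation $g_{q,m}$. Type $(q',m)$ can report $(q,m)$, and type $(q,m)$ can report $(q',c)$. These two deviations give
$$V(q',m)\ge V(q,m)+(q'-q)\mu,\qquad V(q,m)\ge V(q',c)-(q'-q)c.$$
Choose a grid $c=c_0<\dots<c_I=m$ with gaps of at most $h$. Type $(q',c_{i-1})$ can report $(q',c_i)$, so
$$V(q',c_i)-V(q',c_{i-1})\le(q'-L)(c_i-c_{i-1})\Pr[z_{q',c_i}>c_{i-1}].$$
Summing over $i$ and combining the inequalities yields
$$(q'-q)(\mu-c)\le(q'-L)(m-c)\max_i\Pr[z_{q',c_i}>c_i-h].\qquad∎$$

**Proof of Theorem 3.** *Lower bound.* The first agent has linear value $L$ and demand $C_{\rm hard}$. A finite ratio requires $z_1>0$. Let the second agent have linear value $q\in(L,U)$ and demand $C_{\rm hard}$, and suppose that it receives $z_2>S(L)$.

Apply Lemma 2 with $c=S(L)$, $m=C_{\rm hard}$, $q'=U$ and $h=z_1$. Since the mechanism is deterministic, some report $g_{U,m'}$ with $m'>S(L)$ receives more than $m'-z_1$. On that instance $y>m'$, whereas $y^*\le m'$ by (1). This is a contradiction, so $z_2\le S(L)$. Therefore
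$$\mathrm{ALG}\le H(L)+(q-L)S(L)=qS(L)-R(S(L)),$$
while $\mathrm{OPT}=H(q)$. Let $q\uparrow U$.

*Upper bound.* Let $\alpha$ be the claimed bound, and set
$$u(p)=\frac1\alpha\Big(\frac{H(L)}L+\int_L^p\frac{S(x)}x\,dx\Big).$$
Then $u\le C_{\rm soft}$, and (2) holds with equality. By Theorem 1, RPM-$(\Phi,1)$ is $\alpha$-competitive. It emits at most $\min\{M(L),C_{\rm soft}\}\le y^*$. ∎

**Proof of Theorem 4.** Each menu depends only on the coins and on earlier reports, so the mechanism is universally truthful.

Let $\Sigma_{\rm reg}$ and $\Sigma_{\rm el}$ be the sums of $\delta_n$ over regular and over eligible agents. Let $\Sigma_{\rm lost}$ be the sum over agents who are large and not eligible. Let $W_1$ and $W_2$ be the expected welfare of the thinning and ticket branches.

*Step 1: the thinning branch.* After agent $n$ is served, the real emission is at most $Y_{n-1}$. Hence $y\le\min\{M(L),Y_N\}$. This is at most $y^*$, by (1) and $C_{\rm soft}\le S(L)$.

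The simulation has overshoot 2 by Theorem 1, and limiting demands cannot increase $y^*$. Thus $\sum_{i<n}\zeta_i\le2Y_{n-1}$. By Markov's inequality, the marked part of this sum exceeds $Y_{n-1}/2$ with probability at most $1/2$. So each agent is offered its menu with probability at least $1/16$.

Each agent's contribution to the simulated welfare is nonnegative, because prices cover marginal cost. When the agent is really served, its contribution is at least as large, because $R$ is convex and the real emission so far is no larger than the simulated one. Hence $W_1\ge\mathrm{OPT}'/(16\alpha^*)$, where $\mathrm{OPT}'$ is the optimum with limited demands.

For a regular agent, at every price,
$$\min\{M_n,S\}-\min\{M_{n-1},S\}\le\min\{m_n,y_n^*\}\le2K\min\{m_n,Y_{n-1}/2\}.$$
The left sides also sum to at most $S$. Summing over regular agents and integrating, (1) gives $\Sigma_{\rm reg}\le2K\,\mathrm{OPT}'$. Therefore
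$$\Sigma_{\rm reg}\le32K\alpha^*W_1.\tag{6}$$

*Step 2: the ticket branch.* We have $\max_z(g_n(z)-\Pi_n(z))=\delta_n$, so only the $J$-th eligible agent buys. Its quantity $z$ is part of an optimal allocation for the first $n$ agents, so $z\le y_n^*\le y^*$. Since $R$ is superadditive, $\Pi_n(z)\ge R(z)$, and the welfare $g_n(z)-R(z)$ is at least $\delta_n$.

The number $b$ of large agents is at most $\log_K\Gamma$. Suppose $a\ge1$ agents are both regular and eligible. The last of them satisfies
$$F_1K^{a-1}2^{-b}\le\delta_n\le UC_{\rm hard}=4\Gamma F_1 .$$
As $K\ge4$, this gives $a\le2+\log_K\Gamma+b/2$. So there are at most $a+b\le B$ eligible agents, and
$$\Sigma_{\rm el}\le BW_2.\tag{7}$$

*Step 3: the lost agents.* An agent who is large and not eligible has $\delta_n<F_n=2(F_n-F_{n+1})$. The total decrease of the fee is at most $F_1$ plus its total increase. Each increase occurs at a regular agent and equals $(K-1)F_n\le(K-1)\delta_n$.

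If any large agent exists, then $y^*>C_{\rm soft}$, so $\mathrm{OPT}\ge LC_{\rm soft}=4F_1$. If none exists, then $\Sigma_{\rm lost}=0$. In both cases,
$$\Sigma_{\rm lost}\le\mathrm{OPT}/2+2(K-1)\Sigma_{\rm reg}.$$
Combining this with $\mathrm{OPT}\le\Sigma_{\rm reg}+\Sigma_{\rm el}+\Sigma_{\rm lost}$, (6) and (7) gives
$$\mathrm{OPT}\le4K\Sigma_{\rm reg}+2\Sigma_{\rm el}\le128K^2\alpha^*W_1+2BW_2.\qquad∎$$

**Proof of Theorem 5.** Since $H'=S\le H/(\eta p)$ almost everywhere, we have $H(2p)\le2^{1/\eta}H(p)$ for $2p\le U$. Hence $S(2p)\le\beta S(p)$, where $\beta=2^{1/\eta}/(2\eta)\ge1$.

Let the mechanism be $\alpha$-competitive, and put $\tau=4\alpha/\eta$, $h=S(L)/2$ and $r_0=L$. We build a fixed instance in rounds, for as long as $(\beta^2\tau)^j\le s$. Agent $j$ will report $g_{r_j,d_j}$, where $r_j>r_{j-1}$ and $S(r_j)\le(\beta^2\tau)^jS(L)$.

In round $j$, let
$$c=S(r_{j-1}),\qquad q=\min\{p:S(p)\ge\tau c\},\qquad m=S(q),\qquad r_j=2q .$$
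Because $S(U/2)\ge S(U)/\beta\ge\tau c$, we have $r_{j-1}<q\le U/2$. Moreover $S(r_j)\le\beta^2S(q/2)<\beta^2\tau c$, as required.

Suppose agent $j$ reported $g_{q,m}$, and let $\mu=\mathbb E\min\{z_{q,m},m\}$. Then $\mathrm{OPT}\ge H(q)\ge\eta qm$. All units other than its urgent ones are worth at most $r_{j-1}$, so
$$\mathbb E[\mathrm{ALG}]\le H(r_{j-1})+q\mu\le q(c+\mu).$$
Using $c\le m/\tau$, we obtain $\mu-c\ge\eta m/\alpha-2c\ge2m/\tau$.

Lemma 2 with $q'=r_j=2q$ now yields some $d_j>c$ with the following property. If agent $j$ reports $g_{r_j,d_j}$, then the event $E_j=\{z_j>d_j-h\}$ has probability at least $1/\tau$. We append this agent to the instance.

For the first $j$ agents, demand at prices above $r_{j-1}$ is at most $d_j$, and $S(r_{j-1})<d_j$. Hence $y_j^*\le d_j$. If $E_i$ and $E_j$ both occur for some $i<j$, then, since $d_i>S(L)=2h$,
$$z_i+z_j>d_i+d_j-2h>d_j\ge y^*_j .$$
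This would be an overshoot. The events are therefore disjoint, so there are at most $\tau$ rounds:
$$\lfloor\ln s/\ln(\beta^2\tau)\rfloor\le\tau .$$
It follows that $\alpha=\eta\tau/4=\Omega_\eta(\ln s/\ln\ln s)$. ∎

**Proof of Corollary 2.** On $(0,U]$ we have
$$S(p)=1+p^{1/(k-1)},\qquad R(S(p))=p^{k/(k-1)}/k,\qquad H(p)=p+(k-1)R(S(p)).$$
Thus $H(p)\ge(1-1/k)\,pS(p)$, and $H(p)\le(2k-1)R(S(p))$ for $p\ge1$.

Take $u=S/2$. We have $pS(p)-\int_1^pS=R(S(p))+H(1)$ and $R(S/2)\le2^{-k}R(S)$. So the left side of (2) is at least $(1/2-2^{-k})R(S(p))$. Hence $\alpha^*=O_k(1)$, and Corollary 1 gives the first bound.

The second bound follows from Theorems 4 and 5, with $\Gamma\le\kappa^k$ and $s=\kappa/2$. For the third, Theorem 3 places the ratio between $(1-1/k)\kappa/2$ and $2+\ln U+(k-1)\kappa$. ∎

**Proof of Remark 2.** Admit each agent independently with probability $1/2$. On the admitted agents, run RPM-$(\Phi,1)$ with $u=u_{\alpha^*}/2$. This function is $2\alpha^*$-feasible and is at most $S/2$.

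By (1), OPT is subadditive over sets of agents. The admitted and rejected sets have the same distribution, so the admitted agents have expected optimum at least $\mathrm{OPT}/2$. The ratio is therefore at most $4\alpha^*$.

The argument for (3), with $\rho=1/2$, bounds $y$ by $c/2$ plus the admitted demand at the fixed price $\Phi(c/2)$. That demand has expectation at most $y^*/2$. Letting $c\downarrow y^*$ gives $\mathbb E[y]\le y^*$. ∎
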